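# From Convex Hulls to Supports: A Short Proof that Quasi-chained Rules Have Convex Geometric Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main result of Gutiérrez-Basulto and Schockaert (2018) states that every finite model of a knowledge base with quasi-chained existential rules is represented exactly by a convex geometric model. We give a short, self-contained proof, using regions in which membership depends only on which coordinates are positive. Verifying a rule then amounts to joining finite tables, and all existential witnesses come from one finite set fixed in advance. We also correct the statement: no variable may occur twice within a single body atom. Without this condition, the result already fails for an irreflexivity constraint.

## 1 Introduction

A knowledge graph embedding places entities at points of $\mathbb R^m$ and reads facts off their positions. In the region-based view of Gutiérrez-Basulto and Schockaert (2018), a $k$-ary relation is a region of $\mathbb R^{km}$, and a fact holds when the concatenated vectors of its arguments lie in that region. Rules then become spatial requirements. For instance, $R(X,Y)\wedge S(Y,Z)\to Q(X,Z)$ asks the region of $Q$ to contain the composition of the other two regions. Such requirements concern all points of the space, since a new entity may be placed anywhere.

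Proposition 3 of that paper says that convex regions can meet these requirements when the rules are *quasi-chained*. Its proof maps objects to unit vectors and each relation to the convex hull of its tuples, and then proceeds through six lemmas. Bodies with one, two and more atoms are treated in turn, by gluing convex combinations and introducing auxiliary relations. Existential variables are handled by a possibly infinite process of adding witnesses.

**Objective and Contributions.** Our aim is a simpler proof. We first settle what can be proved: the statement is false if a body atom may repeat a variable (Section 4). The lemmas of the original proof are written for atoms with distinct variables, and the extension to repeated variables is only asserted in a remark.

We then prove the result for all other quasi-chained rules, in the same dimension as the original construction (Section 5). This covers all arities, constants, negative constraints and arbitrary existential heads. The idea is to enlarge the convex hulls by forgetting the weights of a convex combination and keeping only its support. The proof then needs no coefficient calculations, no auxiliary relations and no iterative construction of witnesses. The last saving depends on changing the regions, as convex hulls can force infinitely many witnesses (Example 2).

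## 2 Background

**Syntax.** We fix disjoint infinite sets of constants, nulls and variables. Their elements are *terms*, and constants and nulls are *objects*. An *existential rule* has the form
$$B_1\wedge\dots\wedge B_n\to\exists Z_1,\dots,Z_q.\;H_1\wedge\dots\wedge H_l,$$
where the body atoms $B_i$ and the head atoms $H_i$ are built from constants and variables. As usual, the $Z_i$ are exactly the head variables that do not occur in the body. A *constraint* has $\bot$ as its head, and we count constraints as rules. A *knowledge base* (KB) $\mathcal K=(\Sigma,D)$ consists of a finite set $\Sigma$ of rules and a finite set $D$ of atoms over constants, the *database*.

A rule is *quasi-chained* if each $B_i$ shares at most one variable with $B_1,\dots,B_{i-1}$ taken together. It is *repetition-free* if no variable occurs twice in the same body atom. Neither condition restricts the head. We apply these terms to $\Sigma$ when they hold for all of its rules.

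**Semantics.** An *interpretation* $\mathcal I$ is a set of atoms over objects and the relation names of $\mathcal K$. A *match* of a set $F$ of atoms in $\mathcal I$ is a map from the terms of $F$ to objects that fixes constants and sends each atom of $F$ into $\mathcal I$. An existential rule is satisfied in $\mathcal I$ if every match of its body extends to a match of its body and head. A constraint is satisfied if its body has no match. A *model* of $\mathcal K$ contains $D$ and satisfies all rules of $\Sigma$.

**Notation.** We write $R^{\mathcal I}$ for the set of tuples $(a_1,\dots,a_k)$ with $R(a_1,\dots,a_k)\in\mathcal I$. For a set $T$ of tuples, $T_j$ is the set of their $j$-th entries. For a set $\Gamma$ of matches and a term $t$, we put $\Gamma(t)=\{h(t)\mid h\in\Gamma\}$. The symbol $\oplus$ denotes concatenation of vectors.

## 3 Geometric Models

We recall the framework of Gutiérrez-Basulto and Schockaert (2018).

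**Definition 1 (Geometric interpretation).** An $m$-dimensional *geometric interpretation* $\eta$ maps each object $o$ in some set to a vector $\eta(o)\in\mathbb R^m$, and each $k$-ary relation name $R$ to a region $\eta(R)\subseteq\mathbb R^{km}$. It is *convex* if all its regions are convex. The atoms it satisfies form the set
$$\phi(\eta)=\{R(o_1,\dots,o_k)\mid \eta(o_1)\oplus\dots\oplus\eta(o_k)\in\eta(R)\}.$$

**Definition 2 (Geometric model).** We call $\eta$ a *geometric model* of $\mathcal K=(\Sigma,D)$ if

1. $\phi(\eta)$ is a model of $\mathcal K$, and
2. for all $\mathbf v_1,\dots,\mathbf v_r\in\mathbb R^m$, there are fresh constants $c_1,\dots,c_r$ and an extension $\eta^*$ of $\eta$ such that $\eta^*(c_i)=\mathbf v_i$ and $\phi(\eta^*)$ is a model of $(\Sigma,D\cup\phi(\eta^*))$.

As in the original definition, $\eta^*$ keeps the regions of $\eta$ and may interpret additional nulls as witnesses.

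## 4 Limitations of Convex Models

A rule with one body atom is always quasi-chained. Yet even such a rule can be incompatible with convexity.

**Example 1.** Let $\Sigma=\{R(X,X)\to\bot\}$ and $D=\{R(a,b),R(b,a)\}$. Then $D$ is a finite model of $(\Sigma,D)$. A convex region that contains $\eta(a)\oplus\eta(b)$ and $\eta(b)\oplus\eta(a)$ also contains $\mathbf v\oplus\mathbf v$, where $\mathbf v=\frac12(\eta(a)+\eta(b))$. A fresh constant placed at $\mathbf v$ violates the constraint, so this KB has no convex geometric model in any dimension.

The original proposition therefore cannot hold as literally stated. The failure is not specific to irreflexivity.

**Proposition 1.** *Let $\sigma$ be any constraint without constants that is not repetition-free. For some database $D$, the KB $(\{\sigma\},D)$ has a finite model but no convex geometric model.*

## 5 Relations as Support-Based Convex Regions

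Once repetitions are excluded, the result holds.

**Proposition 2.** *Let $\mathcal K=(\Sigma,D)$ be a KB whose rules are quasi-chained and repetition-free. For every finite model $\mathcal M$ of $\mathcal K$ with $m$ objects, there is an $m$-dimensional convex geometric model $\eta$ of $\mathcal K$ with $\phi(\eta)=\mathcal M$.*

The construction is as follows. Let $A$ be the set of objects of $\mathcal M$, and index the coordinates of $\mathbb R^m$ by $A$. A vector *has support* $S\subseteq A$ if its coordinates in $S$ are positive and all others are zero. In particular, only non-negative vectors have a support. Write $\mathbf 1_S$ for the indicator vector of $S$.

A *table* for $\mathbf x_1\oplus\dots\oplus\mathbf x_k$ is a non-empty set $T\subseteq A^k$ such that $\mathbf x_j$ has support $T_j$ for every $j$. For $a\in A$ and each $k$-ary relation name $R$, we define
$$\eta(a)=\mathbf 1_{\{a\}},\qquad \eta(R)=\{\mathbf x\in\mathbb R^{km}\mid \mathbf x\text{ has a table }T\subseteq R^{\mathcal M}\}.\tag{1}$$

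Each property we need corresponds to an operation on tables. Unions give convexity, joins handle rule bodies, and projections handle rule heads. As only supports matter, the vectors $\mathbf 1_S$ provide all witnesses. The complete proof is in the appendix.

Proposition 2 and Condition 1 of Definition 2 together give the following.

**Corollary 1.** *Let $\Sigma$ be quasi-chained and repetition-free, and suppose that every satisfiable KB $(\Sigma,D)$ has a finite model. Then $(\Sigma,D)$ is satisfiable if and only if it has a convex geometric model.*

**Dimension.** For $m\ge1$, one dimension can be saved. Restrict every argument of every region to the hyperplane on which the coordinates sum to $1$, an affine copy of $\mathbb R^{m-1}$. This preserves convexity, and the proof is unchanged if the witnesses are placed at $\mathbf 1_S/|S|$. The dimension $m-1$ matches the lower bound of Gutiérrez-Basulto and Schockaert (2018, Proposition 4).

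**Comparison with Convex Hulls.** Our extensions $\eta^*$ use at most $2^m-1$ new nulls, wherever the new constants lie. With convex hulls, there is no finite bound.

**Example 2.** Consider the rule $P(X,Y,Z)\to\exists W.\,Q(X,Y,Z,W)$ and its model given by
$$
\begin{aligned}
P^{\mathcal M}&=\{(a,a,a),\,(a,b,b),\,(b,a,b),\,(b,b,a)\},\\
Q^{\mathcal M}&=\{(a,a,a,a),\,(a,b,b,b),\,(b,a,b,a),\,(b,b,a,a)\}.
\end{aligned}
$$
Represent $P$ and $Q$ by the convex hulls of their tuples, and let $\mathbf u_p=(1-p)\eta(a)+p\,\eta(b)$ for $0<p\le\frac12$. The point $\mathbf u_p\oplus\mathbf u_p\oplus\mathbf u_p$ is a convex combination of the four tuples of $P$ in exactly one way, with weights $1-\frac{3p}2,\frac p2,\frac p2,\frac p2$. Its only possible witness is therefore $\mathbf u_{p/2}$. Hence a new constant at $\mathbf u_{1/2}$ forces objects at $\mathbf u_{1/4},\mathbf u_{1/8},\dots$. Under (1), a single null with support $\{a,b\}$ is a witness for all of these triples.

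## 6 Related Work

The closest work is that of Gutiérrez-Basulto and Schockaert (2018), from which we take the statement and the unit-vector encoding of objects. The averaging argument of Section 4 adapts their Example 3, which concerns two atoms sharing two variables. Their result is invoked by Bourgaux, Ozaki, and Pan (2021) for attributed description logics, and by Bourgaux et al. (2024) in a comparison of embedding methods. Lacerda, Ozaki, and Guimarães (2024) give a separate construction for normalized $\mathcal{ELH}$, again using convex hulls of binary vectors. Özçep, Leemhuis, and Wolter (2020) use axis-aligned cones, which are also defined by signs of coordinates, to model concept negation.

The combinatorics behind our proof comes from constraint satisfaction and database theory. The relations that (1) induces on supports form the *power set structure* of Feder and Vardi (1998); see also Dalmau and Pearson (1999). Larose, Loten, and Tardif (2007, Lemma 3.1) show that a tree maps homomorphically to this structure exactly when it maps to the original one. This is essentially our argument in the case of constraints, and their trees likewise exclude repeated entries. The join step in Lemma 2 is an elementary case of the principle that pairwise consistent tables over an acyclic schema are globally consistent (Beeri et al. 1983).

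Our contribution is to realize the power set structure by convex regions and to use its elements as existential witnesses. The proof assumes none of the results just cited.

## 7 Conclusions and Future Work

Replacing convex hulls by support-based regions reduces the representation theorem for quasi-chained rules to one induction on the rule body. The theorem requires body atoms without repeated variables, a condition that cannot be dropped.

Our regions are convex, as the theorem demands, but unlike convex hulls of finite sets they need not be closed. We leave open whether closed regions and finitely many witnesses can always be obtained together. Like the original result, ours does not address KBs that have only infinite models.

## Appendix

### Proof of Proposition 1

Let $N$ be the largest arity in $\sigma$, and take distinct constants $a_0,\dots,a_{N-1}$, with indices read modulo $N$. Let $D$ consist of the atoms $R(a_{i+1},\dots,a_{i+k})$, where $0\le i<N$ and $R$ is a relation name of $\sigma$ with arity $k$. No such atom repeats a constant, so a body atom that repeats a variable has no match in $D$. Hence $D$ is a finite model.

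Suppose $\eta$ is a convex geometric model, and let $\mathbf v=\frac1N\sum_i\eta(a_i)$. Averaging over $i$ gives $\mathbf v\oplus\dots\oplus\mathbf v\in\eta(R)$ for every $R$ in $\sigma$. If an extension $\eta^*$ places a constant at $\mathbf v$, then sending all variables to that constant matches the body of $\sigma$ in $\phi(\eta^*)$. This contradicts Condition 2. ∎

### Proof of Proposition 2

Let $\eta$ be given by (1).

**Lemma 1.** *Every region $\eta(R)$ is convex, and $\phi(\eta)=\mathcal M$.*

*Proof.* If two vectors have supports $S$ and $S'$, any combination of them with positive weights has support $S\cup S'$. So if two points have tables $T,T'\subseteq R^{\mathcal M}$, every point strictly between them has the table $T\cup T'\subseteq R^{\mathcal M}$. The second claim holds because the only table for $\eta(a_1)\oplus\dots\oplus\eta(a_k)$ is $\{(a_1,\dots,a_k)\}$. ∎

This establishes Condition 1. For Condition 2, let $\mathbf v_1,\dots,\mathbf v_r\in\mathbb R^m$. Choose distinct constants $c_i$ and nulls $w_S$ occurring in neither $\mathcal K$ nor $\mathcal M$, and extend $\eta$ by
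$$\eta^*(c_i)=\mathbf v_i\quad(1\le i\le r),\qquad \eta^*(w_S)=\mathbf 1_S\quad(\emptyset\ne S\subseteq A).$$
Since $D\subseteq\mathcal M\subseteq\phi(\eta^*)$, it remains to show that $\phi(\eta^*)$ satisfies each rule $\sigma\in\Sigma$.

**Lemma 2.** *Let $g$ be a match of the body of $\sigma$ in $\phi(\eta^*)$. There is a non-empty set $\Gamma$ of matches of the body in $\mathcal M$ such that, for each term $t$ of the body,*
$$\eta^*(g(t))\text{ has support }\Gamma(t).\tag{2}$$

*Proof.* We construct such a set for $B_1,\dots,B_i$ by induction on $i$. For $i=0$, it consists of the empty map. Suppose $\Gamma$ works for $B_1,\dots,B_{i-1}$, and let $B_i=R(t_1,\dots,t_k)$.

Since $g$ is a match, $\eta^*(g(t_1))\oplus\dots\oplus\eta^*(g(t_k))$ has a table $T\subseteq R^{\mathcal M}$. If $t_j$ is a constant, it is not one of the fresh ones, so $T_j=\{t_j\}$. As no variable is repeated in $B_i$, each $(a_1,\dots,a_k)\in T$ therefore defines a match $t_j\mapsto a_j$ of $B_i$ in $\mathcal M$. The set $\Gamma'$ of these matches satisfies (2) for the terms of $B_i$.

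By quasi-chainedness, $B_i$ shares at most one variable with the earlier atoms. If it shares a variable $X$, then $\Gamma(X)=\Gamma'(X)$, as both are the support of $\eta^*(g(X))$. So, whether or not a variable is shared, every member of either set agrees with some member of the other on all common terms. Thus
$$\{h\cup h'\mid h\in\Gamma\text{ and }h'\in\Gamma'\text{ agree on their common terms}\}$$
is a set of matches of $B_1,\dots,B_i$ whose restrictions to $B_1,\dots,B_{i-1}$ and to $B_i$ are exactly $\Gamma$ and $\Gamma'$. It is therefore non-empty and satisfies (2). ∎

**Lemma 3.** *The interpretation $\phi(\eta^*)$ satisfies $\sigma$.*

*Proof.* Suppose $g$ is a match of the body in $\phi(\eta^*)$, and take $\Gamma$ from Lemma 2. Since $\Gamma\neq\emptyset$ and $\mathcal M$ satisfies $\sigma$, the rule is not a constraint. Replace each $h\in\Gamma$ by an extension that also matches the head in $\mathcal M$. In particular, all constants of the head lie in $A$.

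Extend $g$ by fixing these constants and putting $g(Z)=w_{\Gamma(Z)}$ for each existential variable $Z$. Now (2) holds for every term of $\sigma$. For each head atom $R(t_1,\dots,t_k)$, the set
$$\{(h(t_1),\dots,h(t_k))\mid h\in\Gamma\}\subseteq R^{\mathcal M}$$
is then a table for $\eta^*(g(t_1))\oplus\dots\oplus\eta^*(g(t_k))$. Hence $g$ also matches the head in $\phi(\eta^*)$. ∎

This establishes Condition 2 and completes the proof of Proposition 2.
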